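# Rigidity of the softmax in stochastic semisupervised clustering with few draws

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In semisupervised clustering (Sinkkonen and Kaski, 2002), vectors $\mathbf x\in\mathbb R^n$ with class labels $c$ are shared among $N\ge2$ clusters. Up to an additive constant, the cost is

$$C=\mathbb E\sum_j y_j(f)\,\ell_j ,\qquad f_j=\frac{\mathbf x^T\theta_j}{\|\theta_j\|},\qquad \ell_j=-\log\psi_j(c).\tag{1}$$

The prototype $\psi_j$ is a positive distribution over at least two classes. The scores $f=(f_1,\dots,f_N)$ are turned into memberships by a *rule* $y$, by which we mean a continuously differentiable map from $\mathbb R^N$ to the probability simplex. A rule is *symmetric* if permuting the scores permutes the memberships in the same way.

Kaski (2000) studies the convergence of an algorithm for the softmax rule $\sigma_j(f)=e^{f_j}/\sum_l e^{f_l}$. It draws two clusters $J_1,J_2$ independently with probabilities $y$, and moves $\theta_{J_2}$ against $(\ell_{J_2}-\ell_{J_1})\,\partial f_{J_2}/\partial\theta_{J_2}$. The memberships do not appear in this formula, so it would be enough to observe the winners of two random competitions. This paper asks which other rules can be trained in that way, if more draws and an arbitrary formula are allowed.

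For a fixed $k\ge1$, let $J_1,\dots,J_k$ be independent draws from $y(f)$, and consider steps of the form

$$\mathbf h^l=H_l(J_1,\dots,J_k,\ell)\,\frac{\partial f_l}{\partial\theta_l},\qquad l=1,\dots,N.\tag{2}$$

The weights $H_l$ may use all the losses, move all the clusters, and give a biased gradient. They may not read the scores or the memberships. Extra randomization is covered by replacing $H$ with its mean. The prototypes need no attention, since one draw gives an unbiased gradient for them under any rule.

We say that a rule *admits $k$ draws* if some step (2) and some $\lambda>0$ satisfy

$$\sum_l(\mathbb E\,\mathbf h^l)^T\frac{\partial C}{\partial\theta_l}\ \ge\ \lambda\sum_l\Big\|\frac{\partial C}{\partial\theta_l}\Big\|^2\tag{3}$$

for all parameter values and all boundedly supported data distributions in some fixed dimension $n>N$. This is a pseudogradient condition in the sense of Polyak and Tsypkin (1973). Kaski's argument rests on it, with $k=2$ and $\lambda=1$.

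Call a rule a *threshold rule* if $y_j=F(f_j-\tau(f))$ near $f=0$, with continuously differentiable $F$ and $\tau$ and with $F'>0$. The entmax rules of order between one and two (Peters et al., 2019) are examples.

**Theorem 1.** *Let $y$ be a nonconstant symmetric rule that admits $k$ draws. Assume one of the following:*

*(a) $N>2k$;*

*(b) $k\le2$ and $N\ne4$;*

*(c) $N\ge3$ and $y$ is a threshold rule, with $k$ arbitrary.*

*Then $y$ is a smoothed softmax: for some real constants $\rho$ and $\kappa$,*

$$y(f)=\rho\,\sigma(\kappa f)+(1-\rho)\mathbf 1/N .\tag{4}$$

*For $k\le 2$ and $N=4$, the only further possibility is*

$$y(f)=\frac14\Big(\mathbf 1+\rho\sum_{m=1}^3\tanh(\kappa\chi_m^Tf)\,\chi_m\Big),\qquad|\rho|\le\tfrac13,\tag{5}$$

*where $\chi_1=(1,1,-1,-1)$, $\chi_2=(1,-1,1,-1)$ and $\chi_3=(1,-1,-1,1)$. The rules (4) and (5) admit two draws.*

Thus a nonconstant symmetric rule is either a smoothed softmax, for which two draws suffice, or it needs at least $N/2$ draws. The rule (5) attains this bound, so $N>2k$ cannot be relaxed to $N\ge2k$. For $\rho=1/3$ it describes a doubles match. The four clusters are paired at random, the pairs compete through their total scores, and a random member of the winning pair is chosen.

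I have not determined whether, for $N=3$ or $N\ge5$, a symmetric rule other than (4) admits some finite $k\ge N/2$.

**Theorem 2.** *Let $y$ be a rule, symmetric or not, whose range is the open simplex. It admits two draws if and only if $y=\sigma(Af+B)$ for a constant matrix $A$ and vector $B$. For every $N$ there are other rules with this range that admit three draws.*

The proof of Theorem 1(a) also gives a result on exponential families.

**Corollary 3.** *Let $X\in\mathbb R^N$ be nonconstant and exchangeable, with $\sum_iX_i=0$ and a Laplace transform that is finite near zero. Suppose that in the natural exponential family of $X$ the covariance is a polynomial in the mean of degree at most $k$, where $1\le k<N/2$. Then $X$ is Gaussian, or a multiple of a centered multinomial vector with equal cell probabilities.*

Kaski's step is a two-sample form of what is now called REINFORCE with a leave-one-out baseline (Williams, 1992; Kool et al., 2019). The link between unbiased estimation and polynomials is due to Halmos (1946). The classical characterizations of the softmax (Luce, 1959; Yellott, 1977) compare choices from different sets of alternatives, whereas $N$ is fixed here.

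The closest earlier work concerns polynomial variance functions. On the line, Morris (1982) classified degree two, Letac and Mora (1990) classified degree three, and Bar-Lev et al. (1992) studied higher degrees. In several dimensions, Casalis (1996) classified the simple quadratic families, and Hassairi and Zarai (2006) characterized the simple cubic ones. Like Casalis, we exploit the equality of mixed partial derivatives. Theorem 1(a) reaches every degree below $N/2$, at the price of permutation symmetry and a fixed total. It does not assume that the rule comes from an exponential family, or even that it is a gradient.

The argument runs as follows. Condition (3) is first reduced to the statement that the Jacobian of the rule is a polynomial in the memberships (Section 2). For $N>2k$ this gives two identities in a free polynomial ring (Section 3), which are then solved (Section 4). Sections 5 and 6 prove parts (b) and (c), and Section 7 proves Theorem 2.

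## 2 A descent step exists exactly when the Jacobian is a polynomial

We show that a rule admits $k$ draws if and only if there are polynomials $V_{ij}$ of degree at most $k$ with

$$\frac{\partial y_i}{\partial f_j}=V_{ij}(y(f))\qquad\text{for all }f.\tag{6}$$

Suppose that (6) holds. Since $\sum_jy_j=1$, the polynomials can be made homogeneous of degree $k$:

$$V_{il}(y)=\sum_{J}v_{il}(J)\,y_{J_1}\cdots y_{J_k}.$$

The product is the probability of the outcome $J=(J_1,\dots,J_k)$. Hence $H_l=\sum_i\ell_iv_{il}(J)$ gives an unbiased gradient, and (3) holds with $\lambda=1$. In particular, the rules (4), (5) and $\sigma(Af+B)$ admit two draws, because their Jacobians are quadratic in $y$.

Conversely, assume (3). Fix $\ell\in(0,\infty)^N$, and choose the prototypes so that $\ell$ is the loss vector of the first class. Put

$$g_l(f)=\sum_i\ell_i\frac{\partial y_i}{\partial f_l},\qquad \bar H_l(f)=\sum_JH_l(J,\ell)\,y_{J_1}(f)\cdots y_{J_k}(f).$$

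Take any finite linear relation $\sum_m\xi_m\bar H(f^{(m)})=0$. Let $\theta_l=\mathbf e_l$, so that $\partial f_l/\partial\theta_l=\mathbf x-f_l\mathbf e_l$. Let the data be uniform on the points $(f^{(m)},T\xi_m,0,\dots,0)$, all in the first class.

Only coordinate $N+1$ of the mean steps and of the gradients depends on $T$. In the mean steps this coordinate is zero, so the left side of (3) is independent of $T$. The right side is at least a positive constant times $T^2\|\sum_m\xi_mg(f^{(m)})\|^2$. Letting $T\to\infty$ gives $\sum_m\xi_mg(f^{(m)})=0$.

Every linear relation among the values of $\bar H$ therefore holds for $g$. So $g$ is a constant matrix times $\bar H$, and is a polynomial of degree at most $k$ in $y$. Taking $N$ linearly independent vectors $\ell$ proves (6).

By continuity, the conclusion is the same if (3) is required only for data that have a density and contain every class.

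## 3 With many clusters the Jacobian obeys two formal identities

We begin with facts that hold for all $N$ and $k$. Let $y$ be a nonconstant symmetric rule satisfying (6), which makes it smooth. Put $z=y-\mathbf 1/N$, and regard $V$ as a polynomial on the hyperplane $\mathcal Z=\{z:\sum_iz_i=0\}$.

Symmetry gives $z(0)=0$. Along the ray through $f$ we have $\dot z=V(z)f$, so $V$ determines the rule. The matrix $V(0)$ commutes with permutations and has zero column sums. Hence

$$V(0)=\alpha(I-\mathbf 1\mathbf 1^T/N),$$

and $\alpha\neq0$, since otherwise $z$ would vanish on every ray.

It follows that $z$ maps each neighborhood of the origin onto a neighborhood of zero in $\mathcal Z$. A polynomial identity in $z$ that holds along the rule therefore holds on all of $\mathcal Z$. This applies to the permutation equivariance of $V$, to its column sums, and to the equality of mixed partial derivatives.

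To obtain (4), it is enough to prove that

$$V_{ij}=\delta_{ij}\,a(z_i)-\frac{a(z_i)a(z_j)}{N\alpha},\qquad a(t)=\alpha+\kappa t,\tag{7}$$

for some real $\kappa$. Indeed, for $\kappa\ne0$ this is the Jacobian of (4) with $\rho=N\alpha/\kappa$. For $\kappa=0$ it gives a nonzero linear map, which is unbounded and so is not a rule.

Assume now that $N>2k$. Let $R=\mathbb R[s_2,s_3,\dots]$, where the $s_m$ are independent variables, and set $s_0=N$ and $s_1=0$. An element of $R$ is evaluated on $\mathcal Z$ by substituting $s_m=\sum_iz_i^m$. Give $s_m$ weight $m$, and give each auxiliary variable $t,v,w$ weight one. The weight of a polynomial is the largest weight of its monomials. Write $\langle\cdot\rangle$ for the operation, linear over the other variables, that replaces $t^m$ by $s_m$.

We will use the following observation.

$(*)$ *Let $q\in R[t_1,\dots,t_r]$ have weight at most $N-r$. If $q(z_1,\dots,z_r)$ vanishes on $\mathcal Z$, then $q=0$.*

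For $r=N$ the polynomial is a constant. For $r<N$, consider the map from $z\in\mathbb R^N$ to $z_1,\dots,z_r$ and the first $N-r$ power sums. Its Jacobian is a nonzero multiple of a Vandermonde determinant, so it is locally invertible at any point of $\mathcal Z$ with distinct coordinates. Thus $z_1,\dots,z_r,s_2,\dots,s_{N-r}$ fill an open set as $z$ ranges over $\mathcal Z$, and $(*)$ follows.

Extend $V$ to $\mathbb R^N$ by composing it with the orthogonal projection onto $\mathcal Z$. The entry $V_{12}$ is symmetric in $z_3,\dots,z_N$, and $V_{11}$ is symmetric in $z_2,\dots,z_N$. Expressing them through power sums and using equivariance, we obtain on $\mathcal Z$

$$V_{ij}=\delta_{ij}\,a(z_i)+b(z_i,z_j),\qquad a\in R[t],\quad b\in R[t,w].$$

Both $a$ and $b$ have weight at most $k$, and the constant term of $a$ is $\alpha$. The columns of $V$ sum to zero, so $(*)$ gives the first identity:

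$$a(w)+\langle b(t,w)\rangle=0.\tag{8}$$

Define a derivation $\mathcal D_w:R\to R[w]$ by

$$\mathcal D_ws_m=m\,w^{m-1}a(w)+m\langle t^{m-1}b(t,w)\rangle,\qquad m\ge2,\tag{9}$$

and apply it to polynomials coefficient by coefficient. Differentiating an element of $R$ with respect to $f_l$ amounts to applying $\mathcal D_w$ and setting $w=z_l$. The derivation raises weights by at most $k-1$.

Let $b_1,b_2$ be the partial derivatives of $b$ in its two arguments, and put

$$\Gamma(t,v,w)=\mathcal D_wb(t,v)+b_1(t,v)\,b(t,w)+b_2(t,v)\,b(v,w).$$

For distinct $i,j,l$, the chain rule gives $\partial V_{ij}/\partial f_l=\Gamma(z_i,z_j,z_l)$, and this is symmetric in $j$ and $l$. The polynomial

$$\frac{\Gamma(t,v,w)-\Gamma(t,w,v)}{v-w}$$

therefore vanishes on $\mathcal Z$. Its weight is at most $2k-2\le N-3$. By $(*)$, $\Gamma$ is symmetric in $v$ and $w$ as a formal polynomial.

Next take $i\ne l$, and write $t=z_i$ and $w=z_l$. The chain rule gives

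$$\frac{\partial V_{ii}}{\partial f_l}=\mathcal D_wa(t)+a'(t)\,b(t,w)+\Gamma(t,t,w),\qquad
\frac{\partial V_{il}}{\partial f_i}=a(t)\,b_1(t,w)+\Gamma(t,w,t).$$

These expressions are equal, and the terms with $\Gamma$ cancel. What remains has weight at most $2k-1\le N-2$. One more use of $(*)$ gives the second identity:

$$\mathcal D_wa(t)=a(t)\,b_1(t,w)-a'(t)\,b(t,w).\tag{10}$$

## 4 The identities leave only the softmax

We solve (8) and (10) assuming only that $a$ has the nonzero constant term $\alpha$. No bound on the weights is needed from here on.

Write $a=\sum_{j=0}^da_jt^j$ with $a_d\ne0$, and let $K$ be the fraction field of $R$. Put $\partial_m=\partial/\partial s_m$ and $\mathcal E=\sum_mms_m\partial_m$. The operator $\mathcal E$ multiplies each monomial of $R$ by its weight.

If a polynomial $q$ has degree $e\ne d$ in $t$, then $aq'-a'q$ has degree exactly $d+e-1$. The left side of (10) has degree at most $d$ in $t$. For $d\le1$, this shows that $b$ is affine in $t$, and we set $\beta=0$. For $d\ge2$, let $\beta(w)$ be the coefficient of $t^d$ in $b$, divided by $a_d$. The same reasoning shows that $b-\beta a$ is affine in $t$.

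In both cases (8) fixes the constant term of the affine part. With $\bar a=\langle a\rangle/N$,

$$b(t,w)=-\frac{a(w)}N+\beta(w)\big(a(t)-\bar a\big)+\delta(w)\,t\tag{11}$$

for some $\delta\in K[w]$. Define

$$u_m(w)=m\Big(w^{m-1}-\frac{s_{m-1}}N\Big),\qquad L_m=m\big\langle t^{m-1}(a-\bar a)\big\rangle .$$

Then (9) reads $\mathcal D_ws_m=a(w)u_m(w)+\beta(w)L_m+\delta(w)ms_m$. Substituting this and (11) into (10) yields

$$a(w)\Big[\sum_{m\ge2}u_m(w)\,\partial_ma-\frac{a'}N\Big]+\beta(w)\,U+\delta(w)\,G=0.\tag{12}$$

Here $a$ without an argument means $a(t)$, and

$$U=\sum_{m\ge2}L_m\partial_ma-\bar a\,a',\qquad G=\sum_{j=0}^d\big((\mathcal E+j-1)a_j\big)t^j .$$

The polynomials $1,u_2,u_3,\dots$ are linearly independent over $K$. Apply to (12) any $K$-linear functional on $K[t]$ that annihilates $U$ and $G$. It must then annihilate $a'$ and every $\partial_ma$. Therefore

$$a'\ \text{ and all }\ \partial_ma\ \text{ lie in }\ KU+KG.\tag{13}$$

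When $\beta=0$, the same argument places them in $KG$.

**The degree $d$ is at most one.** Suppose that $d\ge2$. Then $G$ has degree $d$ in $t$ and $a'$ has degree $d-1$. By (13), they form a basis of $KU+KG$, and we can write

$$\partial_ma=\eta_m\,a'+\epsilon_m\,G .$$

Let $M$ be the largest index with $\partial_Ma\ne0$, and let $M=1$ if there is none. The coefficients $\eta_m,\epsilon_m$ lie in the field $K_M=\mathbb R(s_2,\dots,s_M)$ and vanish for $m>M$. The component of (12) along $a'$ is

$$a(w)\Big[\sum_{m=2}^M\eta_mu_m(w)-\frac1N\Big]=-\beta(w)\,\Delta,\qquad \Delta=\sum_{m=2}^M\eta_mL_m-\bar a .$$

The left side is a nonzero element of $K_M[w]$. Both $\beta$ and $\Delta$ belong to the polynomial ring $K_M[w,s_{M+1},s_{M+2},\dots]$. Consequently $\Delta$ cannot contain $s_{M+d-1}$.

For $M=1$, the coefficient of this variable in $\Delta$ is $-a_d/N$, which is a contradiction. For $M\ge2$ the coefficient is $M\eta_Ma_d$, so $\eta_M=0$. Hence $\partial_Ma=\epsilon_MG$ with $\epsilon_M\ne0$.

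Put $P=a_0$, $Q=a_d$ and $\vartheta=s_M\partial_M$. Comparing the coefficients of $t^0$ and $t^d$ in $\partial_Ma=\epsilon_MG$ gives

$$\vartheta P\cdot(\mathcal E+d-1)Q=\vartheta Q\cdot(\mathcal E-1)P,\qquad\vartheta Q\ne0.\tag{14}$$

We refute (14) by comparing leading forms in a tilted grading, a device familiar from the study of Jacobian pairs (Abhyankar, 1977). For $\nu\ge0$, define the *grade* of a monomial to be $\nu$ times its exponent of $s_M$, minus its weight. The largest grade in $Q$ is continuous in $\nu$. It is nonpositive at $\nu=0$, and it tends to infinity because $Q$ contains $s_M$. Choose $\nu$ so that it equals $d-1$.

Let $e$ be the largest grade in $P$. Since $P$ has a nonzero constant term, $e\ge0$. Let $P^+$ and $Q^+$ be the parts of largest grade. The operator $\mathcal G=\nu\vartheta-\mathcal E$ multiplies each monomial by its grade. Subtracting $\nu\,\vartheta P\,\vartheta Q$ from both sides of (14) gives

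$$\vartheta P\cdot(d-1-\mathcal G)Q=-\vartheta Q\cdot(1+\mathcal G)P .$$

All grades on the left are smaller than $e+d-1$. On the right, the part of that grade is $-(1+e)P^+\vartheta Q^+$. This is nonzero, because every monomial of $Q^+$ has positive grade and therefore contains $s_M$. The contradiction proves that $d\le1$.

**The coefficients of $a$ are real constants.** Now $a=P+a_1t$, $\beta=0$ and $\delta\in R[w]$. If $a_1\neq0$, the relation $a'\in KG$ shows that $G$ is free of $t$, that is, $\mathcal Ea_1=0$. In either case $a_1$ is a real number $\kappa$. With $S=P-\mathcal EP$, equation (12) becomes

$$(P+\kappa w)\Big[\sum_{m\ge2}u_m(w)\,\partial_mP-\frac\kappa N\Big]=\delta(w)\,S.\tag{15}$$

No monomial of $R$ has weight one. Hence $S$ has the same monomials as $P$, and the same weight. Suppose that $P$ is not constant, and let $s_M$ be its highest variable.

If $\kappa\ne0$, the coefficient of $w^M$ in (15) shows that $S$ divides $\partial_MP$. This is impossible, since $\partial_MP$ is nonzero and has smaller weight.

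If $\kappa=0$, the coefficient of $w^{m-1}$ shows that $S$ divides $P\,\partial_mP$ for every $m\ge2$. So $S$ divides $P\,\mathcal EP=P^2-PS$, and every irreducible factor of $S$ divides $P$.

Let $q$ be an irreducible factor of $P$, of multiplicity $r$. It has a nonzero constant term, while $\mathcal Eq$ has the same weight as $q$ and no constant term. Thus $q$ does not divide $\mathcal Eq$. By the product rule, $q$ divides $S$ exactly $r-1$ times. This holds for every $q$, so $S$ has smaller weight than $P$, again a contradiction.

Therefore $P=\alpha$. Equation (15) now gives $\delta(w)=-\kappa a(w)/(N\alpha)$, and (11) gives $b(t,w)=-a(t)a(w)/(N\alpha)$. This is (7), and Theorem 1(a) is proved.

The derivation of (7) used only a neighborhood of $f=0$ and the condition $\alpha\ne0$. For Corollary 3 we may therefore apply it to $z(f)=\nabla\log\mathbb E\,e^{f^TX}$, for which $\alpha>0$. If $\kappa=0$, then $X$ is Gaussian. Otherwise, near zero,

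$$\mathbb E\,e^{f^TX}=\Big(\frac1N\sum_ie^{\kappa(f_i-\bar f)}\Big)^{\omega},\qquad \bar f=\frac1N\sum_if_i,\quad \omega=\frac{N\alpha}{\kappa^2}>0 .$$

The Laplace transform of a positive measure is singular at any finite endpoint of its real interval of convergence (Widder, 1941, Chapter II). Along $f=t\mathbf e_1$, the right side is analytic for all real $t$. The transform is thus finite for all real $t$, and hence entire. But $(N-1+e^{\kappa t})^\omega$ is entire only when $\omega$ is an integer. So $X/\kappa$ is a centered multinomial vector with $\omega$ trials, which proves the corollary.

## 5 Two draws leave one exception, at four clusters

Let $k\le2$. By part (a), only $N=2,3,4$ remain. Symmetry gives $z(t\mathbf 1)=0$, so $f\mapsto z(f+t\mathbf 1)$ has the same equations and initial value as $z$. The two maps coincide, and we may restrict $f$ to $\mathcal Z$.

For $N=2$, the coordinate $z_1$ is an odd function of $f_1-f_2$. Its derivative is therefore an even quadratic polynomial in $z_1$. A bounded nonconstant solution vanishing at zero is a scaled hyperbolic tangent, which gives (4).

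For $N=3$ and $N=4$, the linear part of $V$ will have a single coefficient $\mu$. The linear part of (7) is $\kappa(\delta_{ij}z_i-(z_i+z_j)/N)$, so the family (7) attains every pair $(\alpha,\mu)$ with $\alpha\neq0$. Whenever this pair determines $V$, equation (7) follows.

For $N=3$, identify $\mathcal Z$ with $\mathbb C$. The permutations act through conjugation and multiplication by cube roots of unity. Equivariance leaves

$$\frac{\partial z}{\partial f}=\alpha+\beta|z|^2,\qquad\frac{\partial z}{\partial\bar f}=\mu\bar z+\delta z^2,$$

with real coefficients. Equating the coefficients of $z$, $\bar z^2$ and $z^2\bar z$ in the two mixed derivatives gives

$$\alpha\beta=\mu^2+2\alpha\delta,\qquad\mu(\beta-\delta)=0,\qquad\beta(\beta-\delta)=0.$$

If $\beta\ne\delta$, then $\mu=\beta=0$, and the first equation gives $\delta=0$, a contradiction. So $\beta=\delta=-\mu^2/\alpha$, and $V$ is determined.

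For $N=4$, use the coordinates $\xi_m=\chi_m^Tz$ and $\phi_m=\chi_m^Tf$. The group acts by permuting the three coordinates and changing an even number of signs. Equivariance leaves

$$\frac{\partial\xi_1}{\partial\phi_1}=\alpha+\beta\xi_1^2+\gamma(\xi_2^2+\xi_3^2),\qquad\frac{\partial\xi_1}{\partial\phi_2}=\mu\xi_3+\delta\xi_1\xi_2,$$

with the other entries obtained by permuting the indices. Compare the two expressions for $\partial^2\xi_1/\partial\phi_1\partial\phi_2$. The coefficients of $\xi_2$, $\xi_1\xi_3$, $\xi_2^3$ and $\xi_2\xi_3^2$ give

$$\mu^2+\alpha\delta=2\alpha\gamma,\qquad\mu(\delta-\beta-\gamma)=0,\qquad\gamma(\delta-2\beta)=0,\qquad\gamma(\delta+2\gamma)=0.$$

If $\gamma\ne0$, the last three equations give $\delta=-2\gamma$, $\beta=-\gamma$ and $\mu=0$. The first then gives $\alpha\gamma=0$, which is impossible. So $\gamma=0$ and $\delta=-\mu^2/\alpha$.

If $\mu\ne0$, then $\beta=\delta$, and $V$ is determined. If $\mu=0$, the equations decouple. Each $\xi_m$ then depends only on $\phi_m$ and solves $\xi'=\alpha+\beta\xi^2$ with $\xi(0)=0$. Boundedness gives (5), and nonnegativity gives $|\rho|\le1/3$. A nonconstant rule (4) has $\mu\neq0$, so (5) is a different family. This proves part (b) and the statement about $N=4$.

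## 6 Threshold rules gain nothing from more draws

Let $N\ge3$, and let $y$ be a symmetric threshold rule satisfying (6) for some $k$. Near zero, define $a(t)=F'(F^{-1}(t+1/N))>0$ and $W=\sum_ma(z_m)$. Differentiating the constraint $\sum_jy_j=1$ determines the derivatives of $\tau$, and we obtain

$$V_{ij}=\delta_{ij}\,a(z_i)-\frac{a(z_i)a(z_j)}W .$$

It follows that $a(z_1)=V_{11}-V_{12}V_{31}/V_{32}$, so $a$ is rational. Write $a=P/Q$ with coprime polynomials, and put

$$S=\sum_mP(z_m)\prod_{l\ne m}Q(z_l).$$

For $i\ne j$ we then have, on the complexification of $\mathcal Z$,

$$-S\,V_{ij}=P(z_i)P(z_j)\prod_{l\ne i,j}Q(z_l).$$

Any irreducible factor of $S$ therefore has the form $z_m-r$. Since $N\ge3$, these forms are not proportional for distinct pairs $(m,r)$. Choosing $\{i,j\}$ to contain $m$ gives $P(r)=0$, and choosing it to avoid $m$ gives $Q(r)=0$. This contradicts coprimality, so $S$ is constant.

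If $Q$ had a root $r$, the restriction of $S$ to $z_1=r$ would be $P(r)\prod_{l\ge2}Q(z_l)$, which is not constant. So $Q$ is constant, and $W$ is constant on $\mathcal Z$. Differentiating along $\mathbf e_1-\mathbf e_2$ gives $a'(z_1)=a'(z_2)$, where $z_1$ and $z_2$ vary independently. Hence $a$ is affine and (7) holds. This completes the proof of Theorem 1.

Another common rule selects the largest score after adding independent standard Gaussian noise to each. It admits no finite number of draws for any $N\geq2$. To see this, let $\varphi$ and $\Phi$ be the normal density and distribution function, and put

$$Y(t)=y_1(t\mathbf e_1)=\int\varphi(u-t)\,\Phi(u)^{N-1}du .$$

This function is entire, and it increases from 0 to 1 on the real line. The other memberships all equal $(1-Y)/(N-1)$. Thus (6) would give $Y'=q(Y)$ for a polynomial $q$, necessarily with $q(0)=q(1)=0$. By uniqueness of solutions, $Y$ would omit both 0 and 1 in the complex plane, contrary to Picard's theorem.

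## 7 Without symmetry, two draws still force the softmax if the range is the open simplex

Let the range of $y$ be the open simplex, and let (6) hold with $k=2$. Take the $V_{il}$ to be quadratic forms in $y$. The integral curves of the $l$th column of $V$ through interior points are the curves $t\mapsto y(f+t\mathbf e_l)$. They never reach the boundary, so $V_{il}$ vanishes on the facet $y_i=0$ and is divisible by $y_i$.

There are thus constant one-forms $\omega_{im}$ on the score space with

$$d\log y_i=\sum_my_m\,\omega_{im}.$$

The identity $\sum_idy_i=0$ gives $\omega_{im}=-\omega_{mi}$. Take the exterior derivative of the displayed equation and extract the coefficient of $y_my_j$:

$$\omega_{mj}\wedge(\omega_{im}-\omega_{ij})=0\qquad\text{for all }i,m,j.\tag{16}$$

Join $m$ and $j$ by an edge when $\omega_{mj}\ne0$. The total membership of a connected component is constant, so the assumption on the range makes the graph connected. For each edge, (16) shows that $d\log(y_m/y_j)$ is everywhere parallel to $\omega_{mj}$.

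Suppose that $im$ and $mj$ are edges with $i\ne j$. The forms $\omega_{im}$ and $\omega_{mj}$ are linearly independent. Otherwise $\log(y_i/y_m)$ and $\log(y_m/y_j)$ would be smooth functions of a single linear form in $f$, and the pair could not cover $\mathbb R^2$.

By (16), the form $\omega_{im}+\omega_{mj}+\omega_{ji}$ is parallel to both of them, so it is zero. Hence $\omega_{ij}=\omega_{im}+\omega_{mj}\ne0$. The graph is therefore complete, and $\omega_{ij}=\omega_{i1}-\omega_{j1}$ for all $i,j$. This gives $d\log(y_i/y_1)=\omega_{i1}$, which integrates to $y=\sigma(Af+B)$.

It remains to exhibit a rule with three draws. Put $Z=\sum_{m<N}e^{f_m}$, and define

$$y_i=\frac{e^{f_i}}{\sqrt{Z^2+e^{2f_N}}}\quad(i<N),\qquad y_N=1-\sum_{i<N}y_i .$$

Its range is the open simplex. For $i,j<N$,

$$\frac{\partial y_i}{\partial f_j}=\delta_{ij}y_i-y_iy_j(1-y_N),\qquad\frac{\partial y_i}{\partial f_N}=-y_iy_N(2-y_N).$$

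The Jacobian has degree exactly three on the simplex. By Section 2, the rule admits three draws but not two, which finishes the proof of Theorem 2. This rule is symmetric in all clusters except the last, so a single distinguished cluster is enough to break Theorem 1(a).
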